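\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\lm}{LM}
\newcommand{\uvar}{\bm{u}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Limits of stability and of closed-form analysis for heterogeneous oligopoly games with the isoelastic demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
X.~Li derived explicit stability and bifurcation conditions for two triopoly games with price $1/Q$ and constant marginal costs, and suggested that the stabilizing effect of the local monopolistic approximation (LMA) may persist in larger markets. We study how far these results extend to $n$ firms, each of which is a naive, adaptive, LMA or gradient player. For all costs, the positive equilibrium is unstable as soon as seven firms are naive or LMA players. Six is possible, even in a market of naive firms that becomes unstable when its largest firm switches to LMA.

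We then consider a single gradient firm that holds more than half of the market and has at most six naive or LMA rivals. On an explicit nonempty open set of parameters, its upper stability threshold is a Neimark-Sacker point with Galois group $S_p$. Here $p$ is the number of naive and adaptive rivals, plus one if there is an LMA rival. Hence no formula in radicals exists for $p\geq5$, and real radicals already fail for $p\geq3$. If all the rivals are adaptive, every description of the stable region by signs of polynomials in the parameters uses a polynomial with at least $n!$ monomials.

\medskip
\noindent\textbf{Keywords:} oligopoly games; heterogeneous firms; stability; Neimark-Sacker bifurcation; Galois group; lower bounds
\end{abstract}

\section{Introduction}

It has been known since Theocharis \cite{Theocharis} that the Cournot equilibrium tends to lose its stability as the number of firms grows. For the isoelastic demand of Puu \cite{Puu91}, the linearization is asymptotically stable with at most three identical naive firms \cite{AA,Puu08}. The local monopolistic approximation (LMA) \cite{Tuinstra} raises this number to four \cite{BNS}.

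Markets in which the firms follow different rules are harder to analyze. Li \cite{Li} studied two triopolies, introduced in \cite{TE,NT}, where a naive firm and a gradient firm face either an adaptive firm or an LMA firm. By symbolic computation, Li found the bifurcation surfaces of both games. The period-doubling surface is linear in the speed $k$ of the gradient firm and the Neimark-Sacker surface is quadratic, so the critical speeds can be written with one square root. For identical costs, LMA gives a larger stable region than the naive rule, and Li suggested that this may extend to heterogeneous markets of any size.

The related results known to us restrict the costs, the number of firms or the number of types. When no firm holds more than half of the market, the eigenvalues are real and there is a rational stability criterion; see Bischi, Chiarella, Kopel and Szidarovszky \cite{BCKS}. Matsumoto and Szidarovszky \cite{MS} treated two or three groups of identical firms. Particular sequences of small heterogeneous markets were analyzed in \cite{TEXA,Li2}. Cavalli, Naimzada and Tramontana \cite{CNT} compared LMA with the best response in a duopoly with unequal costs.

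In this paper, the number of firms and their constant marginal costs are arbitrary, and we find a limit to each of the two contributions of \cite{Li}. The first limit concerns stability. A stable market contains at most six naive or LMA firms, whatever adaptive or gradient firms are present, and six is attained (Theorem \ref{thm:six}). The extremal example also shows that the stabilizing effect of LMA does not extend to all costs.

The second limit concerns explicit formulas. For one gradient firm with more than half of the market, we compute the Galois group of the Neimark-Sacker threshold for every mix of naive, adaptive and LMA rivals that can be stable (Theorem \ref{thm:galois}). If the rivals are naive or adaptive, then the triopoly is the largest game in which real radicals always suffice, and no formula in radicals exists from six firms on. For adaptive rivals, we also show that expanded polynomial conditions like those of \cite{Li} need at least $n!$ terms (Theorem \ref{thm:size}). Two of our tools are borrowed. The reduction of the characteristic equation to a sum of simple fractions is standard \cite{BCKS}, and Galois theory has been used to exclude closed forms in other applied problems, for instance by Bajaj \cite{Bajaj}.

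Section \ref{sec:models} describes the games, and Section \ref{sec:stab} bounds the number of naive and LMA firms. Section \ref{sec:ns} treats the Neimark-Sacker threshold, and Section \ref{sec:size} the size of the stability conditions. Section \ref{sec:con} contains final remarks.

\section{Models}\label{sec:models}

There are $n\geq3$ firms with outputs $q_i(t)$ and constant marginal costs $c_i>0$. The price is $1/Q$, where $Q=\sum_i q_i$, and we put $Q_{-i}=Q-q_i$. Each firm uses one of the mechanisms of \cite{Li}. With the right-hand sides evaluated at period $t$, these are
\begin{align*}
\text{adaptive:}\quad &q_i(t+1)=(1-l_i)q_i+l_i\bigl(\sqrt{Q_{-i}/c_i}-Q_{-i}\bigr),\qquad 0<l_i\leq1,\\
\text{LMA:}\quad &q_i(t+1)=(q_i+Q-c_iQ^2)/2,\\
\text{gradient:}\quad &q_i(t+1)=q_i+k_iq_i\bigl(Q_{-i}/Q^2-c_i\bigr),\qquad k_i>0.
\end{align*}
A \emph{naive} firm follows the first rule with $l_i$ fixed at $1$. The games $T_{ANB}$ and $T_{LNB}$ of \cite{Li} are the triopolies (adaptive, naive, gradient) and (LMA, naive, gradient).

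Put
$$Q^*=\frac{n-1}{c_1+\cdots+c_n},\qquad s_i=1-c_iQ^*,\qquad b_i=1-2s_i.$$
We always assume that every $s_i$ is positive. The unique positive equilibrium is then $E=(s_1Q^*,\ldots,s_nQ^*)$, the $s_i$ are the market shares, and $\sum_i b_i=n-2$. A firm is \emph{dominant} if $s_i>1/2$.

Differentiation at $E$ gives the same form for all the mechanisms:
\begin{equation}\label{eq:lin}
\delta q_i(t+1)=\delta q_i(t)-\frac{\delta q_i(t)+b_i\,\delta Q(t)}{\tau_i},\qquad
\tau_i=\begin{cases}
(1+b_i)/l_i&\text{adaptive or naive},\\
2&\text{LMA},\\
Q^*/(k_is_i)&\text{gradient}.
\end{cases}
\end{equation}
In particular, $\tau_i\leq2$ for naive and LMA firms. When $\tau_i>1/2$, we write $w_i=1/(2\tau_i-1)$.

We call $E$ \emph{stable} if all the eigenvalues of the Jacobian matrix $J$ lie in the open unit disk, and \emph{unstable} if one of them lies outside the closed unit disk. These properties imply local asymptotic stability and Lyapunov instability, respectively.

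\section{Local Stability}\label{sec:stab}

By \eqref{eq:lin}, $I-J=\operatorname{diag}(\tau)^{-1}(I+b\mathbf 1^{T})$. This matrix is invertible, because $\det(I+b\mathbf 1^T)=n-1$. As $\lambda$ runs through the eigenvalues of $J$, the number $v=1/(1-\lambda)$ therefore runs through the roots of
\begin{equation}\label{eq:chi}
\chi(v)=\det\bigl(v(I+b\mathbf 1^T)-\operatorname{diag}(\tau)\bigr)=v\,\Phi(v)\prod_{i=1}^n(v-\tau_i),
\qquad \Phi(v)=\frac1v+\sum_{i=1}^n\frac{b_i}{v-\tau_i}.
\end{equation}
We have $|\lambda|=|v-1|/|v|$. So $E$ is stable if and only if all the roots have $\re v>1/2$, and unstable if and only if some root has $\re v<1/2$. Since $\Phi(0+)=+\infty$ and $\Phi(1/2)=2-2\sum_i b_iw_i$, we obtain a first test:
\begin{equation}\label{eq:flip}
\text{if all }\tau_i>\tfrac12\text{ and }\sum_{i=1}^nb_iw_i>1,\text{ then $E$ is unstable.}
\end{equation}

The difficult case is that of a dominant firm, and we prepare some notation for it. Label this firm $n$ and put $\beta=-b_n\in(0,1)$. The identity $\sum_{i<n}(1-b_i)=1-\beta$ gives
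\begin{equation}\label{eq:b}
b_i>\beta\quad(i<n),\qquad \sum_{i\in I}b_i\geq|I|-1+\beta\quad\bigl(I\subseteq\{1,\ldots,n-1\}\bigr).
\end{equation}
Let $z=v-1/2$ and $\theta=\tau_n-1/2$. After collecting equal poles, write
$$\varphi(z)=\frac1v+\sum_{i<n}\frac{b_i}{v-\tau_i}=\sum_{j=0}^r\frac{B_j}{z-a_j}=\frac{U(z)}{W(z)},\qquad W(z)=\prod_{j=0}^r(z-a_j),$$
where $-1/2=a_0<a_1<\cdots<a_r$. Here $B_0=1$, every $B_j$ exceeds $\beta$, and $N:=\sum_jB_j=n-1+\beta$.

In the variable $z$, the roots of $\chi$ are of two kinds. A pole $a_j$ shared by $e$ firms contributes $e-1$ copies of $a_j$. The remaining $r+1$ roots are those of $(z-\theta)U-\beta W$, that is, the solutions of
$$F(z)=\theta,\qquad\text{where } F(z)=z-\beta/\varphi(z).$$
The function $\varphi$ decreases between its poles and has one simple zero $\nu_j$ in each interval $(a_{j-1},a_j)$. Hence
\begin{equation}\label{eq:F}
F(z)=\alpha z+\gamma+\sum_{j=1}^r\frac{\rho_j}{z-\nu_j},\qquad
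\im F(z)=\Bigl(\alpha-\sum_{j=1}^r\frac{\rho_j}{|z-\nu_j|^2}\Bigr)\im z,
\end{equation}
with $\alpha=(n-1)/N>0$, $\gamma$ real and $\rho_j=-\beta/\varphi'(\nu_j)>0$. If $\tau_i>1/2$ for all $i<n$, define
\begin{equation}\label{eq:Delta}
\Delta=\beta\Bigl(1+\sum_{i<n}b_iw_i^2\Bigr)-\Bigl(\sum_{i<n}b_iw_i-1\Bigr)^2.
\end{equation}
From $F'=1+\beta\varphi'/\varphi^2$ we get $4\Delta=-\varphi(0)^2F'(0)$ whenever $\varphi(0)\neq0$.

\begin{lemma}\label{lem:barrier}
Let firm $n$ be dominant. Suppose that $\nu_1<\xi\leq0$, that $\xi$ is not a pole of $F$, and that $F'(\xi)>0$. Then $E$ is unstable for every value of $\tau_n$.
\end{lemma}

\begin{proof}
On the line $\re z=\xi$, the bracket in \eqref{eq:F} is at least $F'(\xi)>0$. For real $\theta$, this line thus contains a solution of $F(z)=\theta$ only when $\theta=F(\xi)$, and then only the simple solution $\xi$. The number of solutions to the left of the line is therefore constant for $\theta>F(\xi)$, and constant for $\theta<F(\xi)$.

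As $\theta\to+\infty$, one solution tends to $\nu_1$. As $\theta\to-\infty$, one tends to $\nu_1$ and another to $-\infty$. So the number is at least one for $\theta>F(\xi)$, at least two for $\theta<F(\xi)$, and by continuity at least one for $\theta=F(\xi)$.
\end{proof}

\begin{lemma}\label{lem:m}
Let firm $n$ be dominant, and let $I$ be a set of $m\geq5$ other firms with $\tau_i\leq2$. If $(m-4)^2>\beta(16-m)$, then $E$ is unstable.
\end{lemma}

\begin{proof}
If $a_1\leq0$, Lemma \ref{lem:barrier} applies with $\xi=a_1$, since $F'(a_1)=1-\beta/B_1>0$.

Otherwise $(w_i)_{i<n}$ lies in the region where $w_i\geq1/3$ for $i\in I$ and $w_i\geq0$ for $i\notin I$. Put $B=\sum_{i\in I}b_i$. By \eqref{eq:b}, throughout this region
$$-\frac{\partial\Delta}{\partial w_i}=2b_i\Bigl((b_i-\beta)w_i+\sum_{j<n,\,j\neq i}b_jw_j-1\Bigr)\geq2b_i\Bigl(\frac{B-\beta}{3}-1\Bigr)>0.$$
Thus $-\Delta$ is smallest at the corner of the region, and
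\begin{equation}\label{eq:m}
-9\Delta\geq(B-3)^2-\beta(9+B)\geq(m-4)^2-\beta(16-m).
\end{equation}
The second inequality holds because the middle expression increases in $B$ for $B\geq m-1+\beta$. Moreover, $\varphi(0)\leq2-2B/3<0$. It follows that $\nu_1<0$ and $F'(0)>0$, so Lemma \ref{lem:barrier} applies with $\xi=0$.
\end{proof}

We can now bound the number of naive and LMA firms in any market of Section \ref{sec:models}.

\begin{theorem}\label{thm:six}
If at least seven firms are naive or LMA players, then $E$ is unstable. This holds for all costs with $E$ positive, and for any number of further adaptive or gradient firms with any parameters. The number seven cannot be replaced by six.
\end{theorem}

\begin{proof}
\emph{Case 1: no firm is dominant.} Then all $b_i\geq0$. Let $m$ be the number of naive and LMA firms. Their $b_i$ sum to at least $m-2$. The function $\Phi$ has a zero $v$ between $0$ and its first positive pole, and there
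\begin{equation}\label{eq:nodom}
\frac1v=\sum_{b_i>0}\frac{b_i}{\tau_i-v}\geq\frac{m-2}{2-v},\qquad\text{so}\qquad v\leq\frac2{m-1}.
\end{equation}
Hence $v<1/2$.

In the other cases, firm $n$ is dominant. If seven other firms have $\tau_i\leq2$, Lemma \ref{lem:m} applies, because $9>9\beta$. We may therefore assume the following. Firm $n$ is itself naive or LMA. A set $I$ of six other firms are naive or LMA, so that $1<\tau_i\leq2$ for $i\in I$. All the remaining firms have $\tau_i>2$. By \eqref{eq:b}, $\sum_{i<n}b_iw_i\geq(5+\beta)/3$.

\emph{Case 2: firm $n$ is an LMA player.} Then $w_n=1/3$ and $\sum_{i\leq n}b_iw_i\geq5/3$, so \eqref{eq:flip} applies.

\emph{Case 3: firm $n$ is naive and $\beta\leq3/10$.} Then $\tau_n=1-\beta>1/2$ and $w_n\leq5/2$. Thus $\sum_{i\leq n}b_iw_i\geq5/3-13\beta/6\geq61/60$, and \eqref{eq:flip} applies again.

\emph{Case 4: firm $n$ is naive and $\beta>3/10$.} Now $a_0<\theta<a_1$. The $r+1$ roots of $(z-\theta)U-\beta W$ are the zeros of
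$$G(z)=(z-\theta)\varphi(z)-\beta=n-1+\sum_{j=0}^r\frac{B_j(a_j-\theta)}{z-a_j}.$$
Put $h(z)=\sum_jB_j(a_j-\theta)/|z-a_j|^2$. Then $\im G(z)=-h(z)\im z$, and $G'=-h$ on the real axis. We claim that $h(z)>0$ when $\re z\geq0$.

For such $z$ we have $|v-1|\leq|v|$. Hence, for $i\in I$,
$$|v-\tau_i|=|\tau_i(v-1)-(\tau_i-1)v|\leq(2\tau_i-1)|v|.$$
With $x=\tau_i-1\in(0,1]$ we also have
$$\frac{\tau_i-\tau_n}{(2\tau_i-1)^2}\geq\frac{x+\beta}{1+8x}\geq\frac{1+\beta}9,$$
where the last step is equivalent to $(8\beta-1)(1-x)\geq0$. The other rivals contribute positive terms to $h$. Therefore
$$|v|^2h(z)\geq\frac{(5+\beta)(1+\beta)}9-(1-\beta)=\frac{\beta^2+15\beta-4}9>0,$$
which proves the claim.

All the zeros of $G$ with $\re z\geq0$ are thus real and simple. The function $G$ decreases on each of $[0,a_1),(a_1,a_2),\ldots,(a_r,\infty)$, and on the last interval it stays above $n-1$. So at most $r$ of its $r+1$ zeros have $\re z\geq0$, and $E$ is unstable.

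The last assertion follows from the example below.
\end{proof}

\begin{example}\label{ex:six}
Take six naive firms with costs $(13,13,13,13,13,5)$, a two-group market of the kind studied in \cite{MS}. The shares are $1/14$ (five times) and $9/14$, and the slopes of the best responses are $-6/13$ and $2/5$. The characteristic polynomial of $J$ is
$$\Bigl(\lambda-\frac6{13}\Bigr)^4\Bigl(\lambda^2+\frac{24}{13}\lambda+\frac{12}{13}\Bigr).$$
The quadratic factor has nonreal roots of modulus $\sqrt{12/13}$, so $E$ is stable. If firm $6$ switches to LMA, then $\sum_i b_iw_i=30/19-2/21>1$, and $E$ is unstable by \eqref{eq:flip}. Both conclusions also hold if firm $1$ is a gradient player with $k_1=7/13$, since this leaves $\tau_1$ unchanged.
\end{example}

By comparison, a market consisting only of LMA firms has the eigenvalues $1/2$ and $(3-n)/2$ for all costs, so it is stable only for $n\leq4$. Unequal costs thus reverse the familiar ranking. The largest stable naive market has six firms, while the largest stable LMA market has four.

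\section{Neimark-Sacker Bifurcation}\label{sec:ns}

From now on, as in \cite{Li}, firm $n$ is the only gradient player, and its speed is denoted by $k$. It has $n_A$ adaptive, $n_N$ naive and $n_L$ LMA rivals. Let $\uvar$ be the vector of the other parameters, namely the costs and the $l_i$ of the adaptive firms. Define the open set
$$\Omega=\{\uvar:\ \text{all }s_i>0,\ s_n>1/2,\ 0<l_i<1\text{ for the adaptive firms},\ \Delta>0\}.$$
Following \cite{Li}, we speak of a Neimark-Sacker bifurcation when a nonreal pair of eigenvalues crosses the unit circle transversally while all the others are inside. Our bifurcation parameter is $k$.

\begin{lemma}\label{lem:ns}
For each $\uvar\in\Omega$ there is a number $k^*(\uvar)>0$, analytic in $\uvar$, at which a Neimark-Sacker bifurcation occurs. The equilibrium is stable for $k$ slightly below $k^*$ and unstable for all $k>k^*$. The set $\Omega$ is nonempty if and only if $n_N+n_L\leq6$.
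\end{lemma}

\begin{proof}
All the rivals have $\tau_i>1$, so $a_1>0$. By \eqref{eq:F}, for $\omega>0$ the value $F(\ii\omega)$ is real if and only if
\begin{equation}\label{eq:omega}
\sum_{j}\frac{\rho_j}{\omega^2+\nu_j^2}=\alpha.
\end{equation}
The left side decreases to $0$ as $\omega$ grows. Its limit as $\omega\to0$ is $+\infty$ if $\varphi(0)=0$, and is $\alpha-F'(0)>\alpha$ otherwise. So there is exactly one solution $\omega>0$. Put $\theta^*=F(\ii\omega)$.

The imaginary part of $\varphi(\ii\omega)=\beta/(\ii\omega-\theta^*)$ gives
$$\sum_{j=0}^r\frac{B_j}{\omega^2+a_j^2}=\frac{\beta}{\omega^2+\theta^{*2}}.$$
Since $B_j>\beta$, we get $|\theta^*|<|a_j|$ for every $j$. Thus $-1/2<\theta^*<a_1$, and $\theta^*$ corresponds to the positive speed
\begin{equation}\label{eq:kstar}
k^*=\frac{Q^*}{s_n(\theta^*+1/2)}.
\end{equation}
The function $\varphi(z)-\beta/(z-\theta^*)$ has a zero in each interval $(a_j,a_{j+1})$ with $1\leq j<r$. Hence at $k=k^*$ all the roots other than $\pm\ii\omega$ are positive.

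By \eqref{eq:omega}, and because $(\ii\omega-\nu_j)^2$ is never a positive real number,
$$\re F'(\ii\omega)=\sum_j\rho_j\Bigl(\frac1{|\ii\omega-\nu_j|^2}-\re\frac1{(\ii\omega-\nu_j)^2}\Bigr)>0.$$
As $dz/d\theta=1/F'(z)$, the pair moves transversally into $\re z<0$ when $\theta$ decreases, that is, when $k$ increases. Analyticity of $k^*$ follows from the implicit function theorem. The only other possible crossing of the imaginary axis is by the simple root $0$ at $\theta=F(0)$. So at least one root has $\re z<0$ for every $k>k^*$.

Let $m=n_N+n_L$. If $m\geq7$, then $\Omega$ is empty by Theorem \ref{thm:six} and the above. If $1\leq m\leq6$, let the shares of all the rivals, and the $l_i$ of the adaptive ones, tend to $0$. Then $\Delta\to1+m/9-(m/3-1)^2=m(7-m)/9>0$. If $m=0$, let one $l_i$ tend to $1$ instead, which gives the same limit as for $m=1$.
\end{proof}

This also tells us how large the dominant firm must be.

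\begin{corollary}
Suppose that a market of Section \ref{sec:models} is stable and contains five (respectively six) non-dominant naive or LMA firms. Then some firm has a share of at least $6/11$ (respectively $7/10$). Neither constant can be increased.
\end{corollary}

\begin{proof}
There is a dominant firm by \eqref{eq:nodom}, and Lemma \ref{lem:m} gives $\beta\geq1/11$ (respectively $\beta\geq2/5$). For $m$ LMA firms and one gradient firm, equality holds throughout \eqref{eq:m}. So every larger $\beta<1$ gives $\Delta>0$, and Lemma \ref{lem:ns} provides a stable speed.
\end{proof}

We now ask whether $k^*$ has a closed form. Three classical facts are needed.

\begin{proposition}\label{prop:tools}
\begin{enumerate}
\item[(a)] \emph{(Specialization \cite[Ch.~VII, \S2]{LangA})} Let $R$ be an integrally closed domain, $\mathfrak p$ a prime ideal and $f\in R[Y]$ monic. If $f\bmod\mathfrak p$ has distinct roots, then its Galois group over the fraction field of $R/\mathfrak p$ embeds in that of $f$, as a permutation group of the roots.
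\item[(b)] \emph{(Hilbert \cite[Ch.~9]{LangD})} A separable polynomial over $\mathbb Q(\uvar)$ keeps its Galois group at a set of rational points $\uvar$ that is dense in the real topology. These points can be chosen outside any given proper algebraic subset.
\item[(c)] \emph{(Real radicals \cite{Isaacs})} Let $f\in\mathbb Q[Y]$ be irreducible with only real roots. If one root can be obtained from $\mathbb Q$ by arithmetic operations and real radicals, then the order of the Galois group of $f$ is a power of $2$.
\end{enumerate}
\end{proposition}

All the LMA firms share the pole $3/2$. For generic $\uvar$, the number $r$ therefore equals
$$p=n_A+n_N+\varepsilon,\qquad\text{where }\varepsilon=\min(n_L,1).$$
We now number the poles by firm rather than by size, and treat the parameters as indeterminates. If $\varepsilon=1$, then $a_1=3/2$, and $B_1$ is the sum of the $b_i$ of the LMA firms. Each $j$ with $\varepsilon<j\leq p$ belongs to one naive or adaptive firm, and $a_j=(1+B_j)/l_j-1/2$. Furthermore,
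$$N=1+B_1+\cdots+B_p,\qquad\beta=N-(n-1).$$
Since $c_i=(1+b_i)/(2Q^*)$, the quantities $b_1,\ldots,b_{n-1},Q^*$ are rational coordinates on the space of costs. So the $B_j$ ($j\geq1$) and the adaptive $l_j$ are algebraically independent, and $\mathbb C(\uvar)$ is purely transcendental over the field that they generate.

Define a polynomial $P(Y)$ by
\begin{equation}\label{eq:P}
\begin{split}
(-1)^p(n-1)N\,P(z^2)&=U(z)U(-z)\,\frac{F(z)-F(-z)}{2z}\\
&=U(z)U(-z)+\beta\,\frac{U(z)W(-z)-U(-z)W(z)}{2z}.
\end{split}
\end{equation}
It is monic of degree $p$. At a point of $\Omega$ with distinct poles, \eqref{eq:F} gives
$$P(Y)=\Bigl(1+\frac1\alpha\sum_j\frac{\rho_j}{Y-\nu_j^2}\Bigr)\prod_j(Y-\nu_j^2).$$
The first factor is nonreal for nonreal $Y$. Hence at such a point all the roots of $P$ are real, and by \eqref{eq:omega} one of them is $-\omega^2$.

\begin{lemma}\label{lem:galois}
The polynomial $P$ is irreducible over $\mathbb C(\uvar)$ and has Galois group $S_p$.
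\end{lemma}

\begin{proof}
Purely transcendental extensions do not change the group. By Proposition \ref{prop:tools}(a), it is then enough to prove the statement over $\mathbb C(B_1,\ldots,B_p)$ with all $l_j=1$. In this case $a_j=B_j+1/2$ for $j>\varepsilon$.

For $1\leq d\leq p$, let $P_d$ be the monic polynomial obtained from \eqref{eq:P} by using only the poles $a_0,\ldots,a_d$, with $N_d=1+B_1+\cdots+B_d$ and $\beta_d=N_d-(n-1)$. The integer $n$ stays fixed. The coefficients of $P_d$ lie in the unique factorization domain $R_d=\mathbb C[B_1,\ldots,B_d,1/N_d]$.

We need two identities. For $d\geq2$, setting $B_d=0$ turns $U$ and $W$ into their predecessors multiplied by $z-1/2$. Hence
\begin{equation}\label{eq:red}
P_d|_{B_d=0}=(Y-1/4)\,P_{d-1}.
\end{equation}
Next put $z=1/2$ in \eqref{eq:P}. As $W(-1/2)=0$, the right side becomes $U(-\frac12)W(\frac12)\bigl(\varphi(\frac12)-\beta_d\bigr)$, where
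$$U(-\tfrac12)=\prod_{j=1}^d(-\tfrac12-a_j),\qquad W(\tfrac12)=\prod_{j=1}^d(\tfrac12-a_j),\qquad\varphi(\tfrac12)=1-(d-\varepsilon)-\varepsilon B_1.$$
Up to a nonzero constant, therefore,
\begin{equation}\label{eq:quarter}
P_d(1/4)=\frac{L_d}{N_d}\prod_{\varepsilon<j\leq d}B_j(1+B_j),\qquad
L_d=\varepsilon B_1+\sum_{j=1}^dB_j-(n-1-d+\varepsilon).
\end{equation}

We show by induction that $P_d$ is irreducible with group $S_d$. This is trivial for $d=1$, so let $d\geq2$. By \eqref{eq:quarter}, $P_{d-1}(1/4)\neq0$, so the right side of \eqref{eq:red} has distinct roots. By Proposition \ref{prop:tools}(a), the group of $P_d$ contains a copy of $S_{d-1}$ that fixes one root. It remains to prove that $P_d$ is irreducible, since a transitive group with this property is $S_d$.

Suppose that $P_d$ is reducible. Its monic factors have coefficients in $R_d$. By \eqref{eq:red}, one of them, say $D$, reduces to $P_{d-1}$ at $B_d=0$. Now $D(1/4)$ divides $P_d(1/4)$ in $R_d$. Up to a constant and an integer power of $N_d$, it is thus a product of some of the factors $L_d$, $B_j$ and $1+B_j$.

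Setting $B_d=0$ turns $L_d$ into $L_{d-1}+1$. So every irreducible factor of the numerator of $P_{d-1}(1/4)$ is proportional to one of
$$N_{d-1},\qquad B_j,\qquad1+B_j,\qquad L_{d-1}+1.$$
The polynomial $L_{d-1}$ is proportional to none of the first three, because its linear coefficients are positive and its constant term $-(n-d+\varepsilon)$ is negative. It is clearly not proportional to the fourth. But it is such a factor by \eqref{eq:quarter}, which is a contradiction.
\end{proof}

\begin{theorem}\label{thm:galois}
Let firm $n$ be the only gradient player, let $n_N+n_L\leq6$, and put $p=n_A+n_N+\min(n_L,1)$. On the nonempty open set $\Omega$, the threshold $k^*(\uvar)=\sup\{k:E\text{ is stable}\}$ is an algebraic function of degree exactly $p$. Its Galois group is $S_p$, both over $\mathbb Q(\uvar)$ and over $\mathbb C(\uvar)$. Consequently:
\begin{enumerate}
\item On any open ball in $\Omega$, the function $k^*$ is expressible by radicals in $\uvar$ if and only if $p\leq4$.
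\item At a dense set of rational points of $\Omega$, the number $k^*$ is not expressible by real radicals if $p\geq3$, and is not expressible by any radicals if $p\geq5$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:galois}, $P$ has group $S_p$ over both fields. Write $(F(z)+F(-z))/2=\Theta(z^2)$, so that $\theta^*=\Theta(-\omega^2)$. The function $\Theta$ is rational over $\mathbb Q(\uvar)$, with denominator $U(z)U(-z)$ of degree $p$ in $Y=z^2$. This denominator is not proportional to $P$, because on $\Omega$ it does not vanish at $Y=-\omega^2$. As $P$ is irreducible, $\theta_j=\Theta(Y_j)$ is defined for all the roots $Y_1,\ldots,Y_p$ of $P$. By \eqref{eq:P}, $F(\pm\sqrt{Y_j})=\theta_j$.

We claim that the $\theta_j$ are distinct. Let $p\geq2$, so that no $Y_j$ is zero. If two of the $\theta_j$ were equal, then all would be, since $S_p$ is doubly transitive. The polynomial $(z-\theta_1)U-\beta W$, of degree $p+1$, would then have the $2p$ distinct roots $\pm\sqrt{Y_j}$. This is impossible.

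Hence $\prod_j(\theta-\theta_j)$ is irreducible with group $S_p$. Outside a proper algebraic subset of $\Omega$, it has the root $\theta^*$, and all its roots are real because those of $P$ are. By \eqref{eq:kstar}, the same statements hold for the minimal polynomial of $k^*$.

Part 1 follows because $S_p$ is solvable exactly for $p\leq4$. Part 2 follows from this fact and Proposition \ref{prop:tools}(b) and (c), since $3$ divides $p!$ for $p\geq3$.
\end{proof}

Both games of \cite{Li} have $p=2$, in agreement with the quadratic polynomials $NS_{ANB}$ and $NS_{LNB}$ found there. Adding one naive or adaptive firm to either game rules out real radicals, and adding three rules out all radicals. Further LMA firms, in contrast, leave the degree for $T_{LNB}$ unchanged as long as the game can be stable.

\begin{example}\label{ex:quintic}
Let five naive firms with costs $35,36,37,38,39$ face a gradient firm with cost $15$. Then $s_6=5/8$ and $\Delta\approx0.069>0$. Stability is lost through a Neimark-Sacker bifurcation at $k^*\approx0.05817$. We check in the Appendix that $P$ has group $S_5$ over $\mathbb Q$. The argument of Theorem \ref{thm:galois}, applied over $\mathbb Q$, shows that this number $k^*$ is not expressible by radicals.
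\end{example}

A large share is not needed for these phenomena. Let $n\geq5$, let all the rivals be adaptive, and take any costs with $s_n>1/2$. As a common value of the $l_i$ goes from $0$ to $1$, the sum $\sum_{i<n}b_iw_i$ goes from $0$ to more than $1$, by \eqref{eq:b}. Where it equals $1$, we have $\Delta>0$. So $\Omega$ contains points with any share $s_n\in(1/2,1)$.

\section{Size of the Stability Conditions}\label{sec:size}

A symbolic method need not solve for $k$. It may instead return polynomials whose signs decide stability, as in \cite{Li}. The next theorem bounds the expanded size of any such answer, however it is computed.

\begin{theorem}\label{thm:size}
Consider $n-1$ adaptive firms and one gradient firm. Let $f_1,\ldots,f_M$ be nonzero real polynomials in $c_1,\ldots,c_n,l_1,\ldots,l_{n-1},k$. Suppose that their signs determine whether $E$ is stable, for all parameters with $E$ positive. Then some $f_i$ has at least $n!$ monomials.
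\end{theorem}

\begin{proof}
Here $p=n-1$. Every point $(\uvar,k^*(\uvar))$ with $\uvar\in\Omega$ is a limit of stable points and of unstable points. So the product $f_1\cdots f_M$ vanishes at all these points. Hence some $f_i$ is divisible in $\mathbb R(\uvar)[k]$ by the minimal polynomial of $k^*$.

Let $K=\mathbb R(c_1,\ldots,c_n)$. In this $f_i$, substitute $l_j=(1+b_j)/\tau_j$ and $k=Q^*/(s_n\tau_n)$, and multiply by a monomial to clear the denominators. We obtain a nonzero $f\in K[\tau_1,\ldots,\tau_n]$ with no more monomials than $f_i$. It is divisible by the minimal polynomial $\mu$ of $\theta^*+1/2$ over $K(\tau_1,\ldots,\tau_{n-1})$. By Theorem \ref{thm:galois}, $\mu$ has degree $n-1$ in $\tau_n$.

\emph{Step 1: an explicit multiple of $\mu$.} Let $v_1,\ldots,v_n$ be the roots of $\chi$. By \eqref{eq:chi}, their elementary symmetric functions are
\begin{equation}\label{eq:e}
e_j(v)=\frac1{n-1}\sum_{|I|=j}\Bigl(1+\sum_{i\notin I}b_i\Bigr)\prod_{i\in I}\tau_i.
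\end{equation}
All the coefficients are nonzero in $K$, since they are positive for equal costs. Put
$$H=\prod_{i<j}(v_i+v_j-1)\in K[\tau_1,\ldots,\tau_n].$$
This is the usual Hurwitz determinant in Orlando's form \cite[Ch.~XV]{Gantmacher}. It has degree $n-1$ in each $v_i$, so it is a polynomial of degree $n-1$ in the $e_j(v)$. By \eqref{eq:e}, it has degree at most $n-1$ in each $\tau_i$. Since $e_j(v)$ is homogeneous of degree $j$ in the $\tau_i$, the total degree of $H$ is at most $n(n-1)/2$. Finally, $H$ vanishes at $k=k^*$, where $1/2\pm\ii\omega$ are roots of $\chi$. So $\mu$ divides $H$.

\emph{Step 2: leading monomials.} For $\sigma\in S_n$, let $\lm_\sigma$ be the leading monomial in the lexicographic order with $\tau_{\sigma(1)}>\cdots>\tau_{\sigma(n)}$. By \eqref{eq:e},
$$\lm_\sigma e_j(v)=\tau_{\sigma(1)}\cdots\tau_{\sigma(j)}=\lm_\sigma e_j(\tau).$$
Distinct monomials in the $e_j$ have distinct leading monomials. So the leading monomial of a polynomial in the $e_j(v)$ does not change when each $e_j(v)$ is replaced by $e_j(\tau)$. Thus $H\neq0$ and
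$$\lm_\sigma H=\lm_\sigma\prod_{i<j}(\tau_i+\tau_j-1)=\tau_{\sigma(1)}^{n-1}\tau_{\sigma(2)}^{n-2}\cdots\tau_{\sigma(n-1)}.$$
These $n!$ monomials are distinct.

\emph{Step 3: $H$ is irreducible.} By Step 1 and a comparison of degrees, exactly one irreducible factor of $H$ involves $\tau_n$. This factor is proportional to $\mu$, so it has degree $n-1$ in $\tau_n$. Now $H$ is invariant under simultaneous permutations of the $c_i$ and the $\tau_i$. Hence every $\tau_i$ occurs in exactly one irreducible factor, with degree $n-1$.

The factors thus partition the variables in an $S_n$-invariant way. The partition has either one block or $n$ singletons. In the second case, $H$ would have total degree $n(n-1)$, contrary to Step 1. So $H$ is irreducible.

\emph{Step 4: conclusion.} By Gauss's lemma, $f=HC$ with $0\neq C\in K[\tau_1,\ldots,\tau_n]$. Suppose that $\lm_\sigma f=\lm_\pi f$, that is,
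$$\lm_\sigma H\cdot\lm_\sigma C=\lm_\pi H\cdot\lm_\pi C.$$
In the order defined by $\sigma$, each factor on the left is at least the corresponding factor on the right. Equality therefore forces $\lm_\sigma H=\lm_\pi H$, and so $\sigma=\pi$. Hence $f$ has at least $n!$ monomials.
\end{proof}

For ten firms, an appendix like that of \cite{Li} would thus need a polynomial with more than $3.6$ million terms. The bound concerns expanded polynomials in the parameters of the model. It does not exclude short unexpanded expressions, such as the Schur-Cohn determinants.

\section{Concluding Remarks}\label{sec:con}

We have examined the four mechanisms of \cite{Li} in markets of any size, with price $1/Q$ and constant marginal costs. Heterogeneity raises the number of naive or LMA firms that a stable market can contain to six, and no further. The gain requires a dominant firm, and such a firm can destroy stability by adopting LMA. When the dominant firm is the only gradient player, the Neimark-Sacker threshold on $\Omega$ has the full symmetric group $S_p$. The square-root formulas available for the triopoly therefore have no counterpart in radicals once $p\geq5$, although the threshold remains easy to compute numerically from \eqref{eq:omega}.

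All our results concern the linearization at $E$. We have not examined the resonance and nondegeneracy conditions that govern the invariant curve near $k^*$. It would also be interesting to know how the bound of six firms changes when the elasticity of demand differs from one.

\begin{thebibliography}{99}

\bibitem{AA} E.~Ahmed and H.~N. Agiza. Dynamics of a Cournot game with $n$-competitors. \emph{Chaos, Solitons \& Fractals}, 9:1513--1517, 1998.

\bibitem{Bajaj} C.~Bajaj. The algebraic degree of geometric optimization problems. \emph{Discrete \& Computational Geometry}, 3:177--191, 1988.

\bibitem{BCKS} G.~I. Bischi, C.~Chiarella, M.~Kopel, and F.~Szidarovszky. \emph{Nonlinear Oligopolies: Stability and Bifurcations}. Springer, 2010.

\bibitem{BNS} G.~I. Bischi, A.~Naimzada, and L.~Sbragia. Oligopoly games with local monopolistic approximation. \emph{Journal of Economic Behavior \& Organization}, 62:371--388, 2007.

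\bibitem{CNT} F.~Cavalli, A.~Naimzada, and F.~Tramontana. Nonlinear dynamics and global analysis of a heterogeneous Cournot duopoly with a local monopolistic approach versus a gradient rule with endogenous reactivity. \emph{Communications in Nonlinear Science and Numerical Simulation}, 23:245--262, 2015.

\bibitem{Gantmacher} F.~R. Gantmacher. \emph{The Theory of Matrices}, volume~2. Chelsea, 1959.

\bibitem{Isaacs} I.~M. Isaacs. Solution of polynomials by real radicals. \emph{American Mathematical Monthly}, 92:571--575, 1985.

\bibitem{LangD} S.~Lang. \emph{Fundamentals of Diophantine Geometry}. Springer, 1983.

\bibitem{LangA} S.~Lang. \emph{Algebra}. Springer, revised 3rd edition, 2002.

\bibitem{Li} X.~Li. Analysis of stability and bifurcation for two heterogeneous triopoly games with the isoelastic demand. arXiv:2112.05950, 2021.

\bibitem{Li2} X.~Li. Stability analysis of heterogeneous oligopoly games of increasing players with quadratic costs. arXiv:2112.13844, 2021.

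\bibitem{MS} A.~Matsumoto and F.~Szidarovszky. Stability, bifurcation, and chaos in $N$-firm nonlinear Cournot games. \emph{Discrete Dynamics in Nature and Society}, Article 380530, 2011.

\bibitem{NT} A.~Naimzada and F.~Tramontana. Two different routes to complex dynamics in an heterogeneous triopoly game. \emph{Journal of Difference Equations and Applications}, 21:553--563, 2015.

\bibitem{Puu91} T.~Puu. Chaos in duopoly pricing. \emph{Chaos, Solitons \& Fractals}, 1:573--581, 1991.

\bibitem{Puu08} T.~Puu. On the stability of Cournot equilibrium when the number of competitors increases. \emph{Journal of Economic Behavior \& Organization}, 66:445--456, 2008.

\bibitem{Theocharis} R.~D. Theocharis. On the stability of the Cournot solution on the oligopoly problem. \emph{Review of Economic Studies}, 27:133--134, 1960.

\bibitem{TE} F.~Tramontana and A.~Elsadany. Heterogeneous triopoly game with isoelastic demand function. \emph{Nonlinear Dynamics}, 68:187--193, 2012.

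\bibitem{TEXA} F.~Tramontana, A.~Elsadany, B.~Xin, and H.~Agiza. Local stability of the Cournot solution with increasing heterogeneous competitors. \emph{Nonlinear Analysis: Real World Applications}, 26:150--160, 2015.

\bibitem{Tuinstra} J.~Tuinstra. A price adjustment process in a model of monopolistic competition. \emph{International Game Theory Review}, 6:417--442, 2004.

\end{thebibliography}

\section*{Appendix}

In Example \ref{ex:quintic}, $\beta=1/4$ and
$$20(a_0,\ldots,a_5)=(-10,25,26,27,28,29),\qquad20(B_0,\ldots,B_5)=(20,15,16,17,18,19).$$
By \eqref{eq:P}, $P(X/400)$ is a constant multiple of
\begin{align*}
g(X)={}&1750\,X^5-5100025\,X^4+5555860660\,X^3-2679573314161\,X^2\\
&+481129068848800\,X+934669872410000.
\end{align*}
Modulo $11$, its factorization into irreducible polynomials is
$$g(X)\equiv(X+5)(X^4-X^3+3X^2+9).$$
So the Galois group contains a $4$-cycle. Modulo $5$,
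$$5^2g(X/5)\equiv4X^2(X^3+X^2+3X+1),\qquad5^{-4}g(25X)\equiv4X^2+2X+1,$$
where $X^3+X^2+3X+1$ and $4X^2+2X+1$ are irreducible. By Hensel's lemma, $g$ has three conjugate roots in the unramified cubic extension of $\mathbb Q_5$, and two in the unramified quadratic extension. So the group contains an element of cycle type $(3,2)$, whose cube is a transposition.

This element and the $4$-cycle generate a transitive group. A transitive subgroup of $S_5$ that contains a transposition is $S_5$.

\end{document}
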